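# A short identification proof for transformed Gaussian event times under different types of censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the identification theorem of Willems, Rutten, Crommen and Van Keilegom (2024), which concerns $K$ transformed event times with multivariate Gaussian errors. The theorem is shown to be false for every $K\ge 4$, so it cannot be proved as stated. For $K\le 3$ it is proved in full, under fewer assumptions. The same proof covers every $K$ when ties between the transformation parameters occur only among the three largest. The main step adds one event time at a time, by combining Plackett's identity with the log-concavity of normal orthant probabilities.

## 1 Introduction

In many duration studies, several dependent events can end the follow-up of a subject, and only the first is recorded. An unemployed person may, for example, find a job, leave the labor force or drop out of the study. Willems et al. (2024) describe such data by $K$ transformed linear regressions with jointly normal errors, together with independent censoring and a control function for an endogenous treatment. Their main result (their Theorem 1) asserts that the observed distribution determines all parameters, for any $K$.

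That assertion is too strong. With four events, two different correlation matrices can produce the same data while all assumptions of the theorem hold. We therefore do not prove the statement for all $K$. We prove it without restriction for exactly those $K$ for which it is true, namely $K\le3$. For larger $K$ we prove it outside finitely many hyperplanes of the parameter space.

The proof rests on three observations. Firstly, the left tail of each cumulative incidence function reveals the corresponding transformation. Secondly, the event with the heaviest left tail is asymptotically uncensored, which gives its marginal distribution. Lastly, once the joint distribution of some events is known, a monotonicity argument adds the next one. This argument does not depend on the signs or sizes of the correlations. One further lemma is needed when the second and third largest transformation parameters coincide.

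### 1.1 Related literature

Tsiatis (1975) showed that dependent competing risks are not identified nonparametrically. For a normal pair, Nádas (1971) proved that the minimum and its index determine the distribution. Basu and Ghosh (1978) treated two variables completely and obtained a partial result for three. Trivariate problems in which only the minimum is observed were studied by Elnaggar and Mukherjea (1999) and, for negative covariances, by Davis (2007). Mukherjea (2010) gives a survey.

The closest predecessors of the model are Deresa and Van Keilegom (2020a, 2020b), who included transformations, covariates and several types of censoring, and Crommen et al. (2024), who added the control function. The proof of Willems et al. (2024) is in a supplement that we have not seen, so we do not locate the step that fails for $K\ge4$. None of their lemmas is used here.

Several of our ingredients are classical. Reading off the heaviest tail first goes back at least to Teicher (1963) and Anderson and Ghurye (1977). Differentiating an orthant probability along a segment of correlation matrices is the method of Plackett (1954) and Slepian (1962). Strict log-concavity is obtained from the inequality of Brascamp and Lieb (1976). We know of no earlier source for the way these tools are combined in Lemma 4, or for the counterexample.

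### 1.2 Outline

Section 2 recalls the model and fixes notation. Section 3 states the identification theorem and the counterexample. Appendix A contains the lemmas, and Appendix B deduces the theorems.

## 2 The model

### 2.1 Model specification

Let $T^1,\dots,T^K$ be latent log event times, and let $C\in(-\infty,\infty]$ be a log censoring time. One observes $Y=\min(T^1,\dots,T^K,C)$, a label $\Delta$ indicating which time equals $Y$, a treatment $Z$ and a vector $W$. The vector $W$ consists of the covariates $X=(1,X_0^\top)^\top$ and an instrument. With the control function $V=g_\gamma(W,Z)$, the model is

$$\Lambda_{\theta_k}(T^k)=X^\top\beta_k+Z\alpha_k+V\lambda_k+\epsilon_k,\qquad k=1,\dots,K.\tag{1}$$

We use the following assumptions, numbered as in Willems et al. (2024).

- **(A1)** The vector $\epsilon$ is centered normal, with standard deviations $\sigma_k>0$ and positive definite correlation matrix $\Omega=(\rho_{jk})$.
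- **(A2)** $(\epsilon,C)$ is independent of $(W,Z)$.
- **(A3)** Given $(W,Z)$, the time $C$ is independent of $(T^1,\dots,T^K)$.
- **(A4)** The vector $(X_0^\top,Z,V)$ has a nonsingular covariance matrix.
- **(A7)** Each $\Lambda_\theta$ is a strictly increasing, continuously differentiable bijection of $\mathbb R$.
- **(A8)** As $y\to-\infty$, $\Lambda_\theta(y)/\Lambda_{\theta'}(y)\to\infty$ if and only if $\theta<\theta'$.

The original theorem also assumes that every event has positive conditional probability given $Y=y$, for $y$ below some threshold (A5). It further assumes non-informative censoring (A6), a tail condition involving $\Lambda_\theta'$ (A9) and identification of $\gamma$ (A10). We need none of these. The role of (A10) is only to justify comparing two models with the same $\gamma$, as both the original theorem and ours do. The vector $\eta$ collects all $\beta_k,\alpha_k,\lambda_k,\sigma_k,\rho_{jk}$ and $\theta_k$.

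### 2.2 Useful definitions and distributions

Fix a value of $(W,Z)$ and condition on it throughout. Let $\tau_k$ be the linear predictor in (1), and put

$$s_k=\Lambda_{\theta_k}(y),\qquad u_k=\frac{s_k-\tau_k}{\sigma_k},\qquad N_k=\frac{\epsilon_k}{\sigma_k}.$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define $\Psi(u;\Omega)=P(N>u)$, with inequalities taken componentwise, and

$$S=\Psi(u;\Omega),\qquad h_k=-\frac{\partial_k\Psi(u;\Omega)}{\sigma_k}=\frac{\phi(u_k)}{\sigma_k}\,G_k,\tag{2}$$

where $G_k=P(N_j>u_j\text{ for all }j\ne k\mid N_k=u_k)$. These quantities are functions of $y$. By (A1)–(A3), $P(Y>y)=S\,P(C>y)$, and the observed sub-density of event $k$ is $\Lambda'_{\theta_k}(y)\,h_k\,P(C>y)$.

Given $N_k=u_k$, the standardized threshold for $N_j$ is

$$a_{j|k}=\frac{u_j-\rho_{jk}u_k}{(1-\rho_{jk}^2)^{1/2}}.$$

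It follows that

$$\max_{j\ne k}\Phi(a_{j|k})\le 1-G_k\le\sum_{j\ne k}\Phi(a_{j|k}).\tag{3}$$

## 3 Model identification

Let $\theta_{(1)}\ge\dots\ge\theta_{(K)}$ be the ordered transformation parameters, and consider the condition

- **(T)** $\theta_{(3)}>\theta_{(4)}>\dots>\theta_{(K)}$.

This condition is empty when $K\le3$. For larger $K$, it holds in particular when the $\theta_k$ are distinct.

**Theorem 1.** *Suppose that two models of the form (1), with parameters $(\gamma,\eta)$ and $(\gamma,\tilde\eta)$ and possibly different censoring distributions, satisfy (A1)–(A4), (A7) and (A8). Suppose that they give the same conditional distribution of $(Y,\Delta)$ for almost every value of $(W,Z)$. Then $\theta_k=\tilde\theta_k$ for all $k$. If (T) holds, and in particular if $K\le3$, then $\eta=\tilde\eta$.*

The theorem of Willems et al. (2024) asserts $\eta=\tilde\eta$ without (T). The next result shows that some restriction is necessary.

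**Theorem 2.** *Let $K\ge4$ and $0<|\rho|<1$. Suppose that events 1 and 3 have the same value of $(\beta_k,\alpha_k,\lambda_k,\sigma_k,\theta_k)$, and likewise events 2 and 4. Let $\eta$ and $\tilde\eta$ differ only in their correlations, with*

$$\rho_{12}=\rho_{34}=\rho,\qquad \tilde\rho_{14}=\tilde\rho_{23}=\rho,$$

*and all other correlations zero. Under (A1)–(A3) and (A7), and with a common $\gamma$ and censoring distribution, the two models give the same conditional distribution of $(Y,\Delta)$.*

The remaining assumptions of the original theorem do not exclude this example. Take the Yeo–Johnson family, and let $C\equiv\infty$ or let $C$ have a positive density on $\mathbb R$. The sub-densities of all $K$ events are then positive everywhere, so (A5) holds for any threshold. Assumptions (A4), (A6) and (A8)–(A10) concern only the covariates, the censoring and the family of transformations.

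The example exists whenever two disjoint pairs of the $\theta_k$ are tied. Hence (T) cannot be relaxed to allow ties among the four largest. We do not claim that (T) is necessary at each parameter value. We also leave open whether the regression coefficients, which agree in the example, are always identified when (T) fails.

## Appendix A Lemmas

In this appendix, the two models of Theorem 1 are compared at a value of $(W,Z)$ where their observed distributions coincide. Tildes refer to the second model. The models *agree on* a set of events if $u_i=\tilde u_i$ and $\rho_{ij}=\tilde\rho_{ij}$ for all $i,j$ in that set. Limits are taken as $y\to-\infty$, and $c,L$ denote positive constants that may change from line to line.

Call an affine combination of finitely many functions $\Lambda_\theta(y)$ a *form*. By (A7) and (A8), a form is constant or tends to $\pm\infty$. Any two forms are therefore eventually ordered. We use two elementary facts.

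- **(F1)** If two forms $a,b$ tend to $-\infty$ and $a^2-b^2=o(|a|)$ along some sequence $y\to-\infty$, then $a=b$. Indeed, $|a-b|\le|a^2-b^2|/|a|\to0$ along that sequence.
- **(F2)** Under a centered normal law, a unit cube within distance $r$ of the origin has probability at least $e^{-L(1+r^2)}$. The bound is uniform over compact sets of positive definite covariance matrices.

### A.1 The transformations and the first event

**Lemma 1.** *For all $k$, $\theta_k=\tilde\theta_k$. Moreover, $S=\tilde S$ and $h_k=\tilde h_k$ on some interval $(-\infty,M)$.*

*Proof.* Choose $M$ with $P(Y>M)>0$, and let $y<M$. Dividing the $k$-th sub-density by $P(Y>y)$ shows that the continuous function $\Lambda'_{\theta_k}h_k/S$ is common to both models. These functions sum to $-(\log S)'$, and $S\to1$. Hence $S$ and $\Lambda'_{\theta_k}h_k$ are common as well, and so is

$$I_k(y)=\int_{-\infty}^y\Lambda'_{\theta_k}h_k=P\bigl(T^k\le y,\ T^k=\min\nolimits_jT^j\bigr).$$

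Once all $u_j$ are negative,

$$P(N_k\le u_k,\ N_j>0\text{ for all }j\ne k)\le I_k(y)\le\Phi(u_k).$$

By (F2), $cs_k^2\le-\log I_k\le Ls_k^2$ eventually, and likewise with $\tilde s_k$. Assumption (A8) now gives $\theta_k=\tilde\theta_k$. Finally, $\Lambda'_{\theta_k}>0$ on a dense set, so $h_k=\tilde h_k$ by continuity. ∎

**Lemma 2.** *There is an event $k$ with maximal $\theta_k$ for which $u_k=\tilde u_k$.*

*Proof.* Take the eventually largest of the $2K$ forms $u_j,\tilde u_j$. By symmetry between the models, we may suppose it is $u_k$. Then $\theta_k$ is maximal by (A8). Since $u_j-\rho_{jk}u_k\le(1-\rho_{jk})u_k\to-\infty$ for $j\neq k$, (3) gives $G_k\to1$. Thus

$$\phi(u_k)/\sigma_k\sim h_k=\tilde h_k\le\phi(\tilde u_k)/\tilde\sigma_k.$$

As $\tilde u_k\le u_k<0$, we obtain $0\le\tilde u_k^2-u_k^2\le L$, and (F1) applies. ∎

From now on, label the events so that $\theta_1\ge\dots\ge\theta_K$. We say that there is a *gap at $k$* if $k=K$ or $\theta_k>\theta_{k+1}$. Given a gap at $k$, put $s=s_k$, and call a quantity *negligible* if it is $O(e^{-Ls^2})$ for every $L$.

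For $i\le k<j$ we have $s_i=O(s)$ and $s=o(s_j)$, so $\Phi(u_j)$ and $\Phi(a_{j|i})$ are negligible. By the union bound, deleting the events $j>k$ changes $S$ and $h_1,\dots,h_k$ by negligible amounts. In the two *reduced models* obtained by this deletion,

$$S-\tilde S\quad\text{and}\quad h_i-\tilde h_i\quad(i\le k)\quad\text{are negligible.}\tag{4}$$

### A.2 Adding one event

We use two published results.

- *Plackett's identity* (Plackett, 1954). For positive definite $\Omega$ and $i\ne j$, $\partial\Psi/\partial\rho_{ij}=\partial_i\partial_j\Psi$.
- *The Brascamp–Lieb inequality* (Brascamp and Lieb, 1976, Theorem 4.1, applied to linear functions). If a probability measure $\nu$ on $\mathbb R^n$ has density $e^{-f}$, with $f\in C^2$ and $\nabla^2f\succ0$, then $\operatorname{Cov}_\nu\preceq E_\nu[(\nabla^2f)^{-1}]$.

**Lemma 3.** *Let $\pi(a)=P(\xi>a)$ with $\xi\sim\mathcal N(0,R)$. Then $-\nabla^2\log\pi(a)\succeq e^{-L(1+|a|^2)}I$, uniformly for $R$ in a compact set of positive definite matrices.*

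*Proof.* Choose $\varepsilon>0$ with $R\succeq2\varepsilon^2I$ throughout the set, and let $B=(R-\varepsilon^2I)^{-1}$. Write $\xi$ as the sum of independent $\mathcal N(0,B^{-1})$ and $\mathcal N(0,\varepsilon^2I)$ vectors. With $\varphi$ the density of the first,

$$\pi(a)=\int\varphi(p-a)e^{-\psi(p)}dp,\qquad\psi(p)=-\sum_j\log\bar\Phi(p_j/\varepsilon).$$

Here $\nabla^2\psi\succ0$, because $(\log\bar\Phi)''<0$. Let $\nu$ have the integrand divided by $\pi(a)$ as its density. Differentiating twice and applying the Brascamp–Lieb inequality gives

$$-\nabla^2\log\pi=B-B\operatorname{Cov}_\nu B\succeq E_\nu\bigl[B-B(B+\nabla^2\psi)^{-1}B\bigr].$$

The matrix in brackets is positive definite and continuous, so it is at least $cI$ on the unit cube. Since $\pi\le1$, that cube has $\nu$-measure at least $e^{-L(1+|a|^2)}$. ∎

**Lemma 4.** *Suppose there is a gap at $k\ge2$. If the models agree on $k-1$ of the first $k$ events, then they agree on all $k$.*

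*Proof.* Work in the reduced models. Keeping $s$ fixed, relabel so that the remaining event is the $k$-th. Write $\mathbf u=(u_i)_{i<k}$, $\mathbf N=(N_i)_{i<k}$ and $v=(\tilde\rho_{ik}-\rho_{ik})_{i<k}$, and let $\partial_v=\sum_{i<k}v_i\partial_i$. For $t\in[0,1]$, let $P_t$ be the law of $N$ under the correlation matrix $(1-t)\Omega+t\tilde\Omega$. Put

$$\Psi_t(\mathbf u,b)=P_t(\mathbf N>\mathbf u,\ N_k>b),\qquad H_t=-\partial_b\Psi_t=\phi(b)\,P_t(\mathbf N>\mathbf u\mid N_k=b).$$

As $b$ increases, $\Psi_t$ decreases strictly from $P(\mathbf N>\mathbf u)$, which does not depend on $t$, to $0$. For each $y$, the equation $\Psi_t(\mathbf u,b(t))=S$ therefore defines a smooth function $b(t)$ with $b(0)=u_k$. Plackett's identity reads $\partial_t\Psi_t=-\partial_vH_t$, so $b'(t)=-\partial_vH_t/H_t$. Consequently,

$$\frac{d}{dt}\Bigl[(\partial_v\Psi_t)(\mathbf u,b(t))\Bigr]=-\partial_v^2H_t+\frac{(\partial_vH_t)^2}{H_t}=-H_t\,\partial_v^2\log H_t.\tag{5}$$

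We compare the integrals of the two sides over $[0,1]$.

First, $b(t)=O(s)$ uniformly in $t$. To see this, note that $D=P_t(\mathbf N>\mathbf u,\ N_k\le b(t))$ does not depend on $t$. Taking $t=0$ and using (F2) gives $e^{-Ls^2}\le D\le\Phi(u_k)\to0$. The inequality $D\le\Phi(b(t))$ then yields $b(t)\ge-L|s|$. Also $b(t)<0$ eventually, since otherwise $D\ge\min_tP_t(\mathbf N>0,\ N_k\le0)>0$.

For $b=O(s)$, (F2) and Lemma 3, applied to the conditional law of $\mathbf N$ given $N_k=b$, give

$$H_t\ge e^{-Ls^2},\qquad-\partial_v^2\log H_t\ge|v|^2e^{-Ls^2}.\tag{6}$$

Hence the right side of (5) integrates to at least $|v|^2e^{-2Ls^2}$.

Next, $\Psi_1(\mathbf u,b(1))-\Psi_1(\mathbf u,\tilde u_k)=S-\tilde S$ is negligible. By (6) and the mean value theorem, so is $b(1)-\tilde u_k$. Since $\partial_b\partial_v\Psi_1$ is bounded, the left side of (5) integrates, up to a negligible error, to

$$\partial_v\Psi_1(\mathbf u,\tilde u_k)-\partial_v\Psi_0(\mathbf u,u_k)=\sum_{i<k}v_i\sigma_i(h_i-\tilde h_i).$$

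This is negligible by (4), which forces $v=0$. Then $b(1)=u_k$, so the form $u_k-\tilde u_k$ tends to zero and hence vanishes. ∎

For $K=2$, no events are deleted, and neither Lemma 3 nor the estimates above are needed. The left side of (5) integrates to exactly zero, while $(\log\bar\Phi)''<0$ makes the right side positive unless $v=0$.

### A.3 A tie between the second and third event

**Lemma 5.** *Suppose that $\theta_2=\theta_3$ and that there is a gap at 3. Then the models agree on two of the first three events.*

*Proof.* Work in the reduced models, where $s_2=s_3=s$ and either $s_1=s$ or $s_1=o(s)$. By (F2), $h_k\ge e^{-Ls^2}$, so (4) gives $h_k\sim\tilde h_k$.

In each model, choose unit vectors $n_1,n_2,n_3\in\mathbb R^3$ with Gram matrix $\Omega$, and consider the cone

$$\mathcal K=\{p\in\mathbb R^3:n_k^\top p\ge u_k,\ k=1,2,3\}.$$

It has facets $F_k$, on which $n_k^\top p=u_k$, and edges $E_{jk}=F_j\cap F_k$. The projection of the origin on the plane of $F_k$ is $o_k=u_kn_k$. It lies at distance $|a_{j|k}|$ from the line through $E_{jk}$, and it satisfies constraint $j$ if and only if $a_{j|k}\le0$. Moreover, $G_k$ is the measure of $F_k$ under the standard normal law on that plane centered at $o_k$.

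With $r_k=\operatorname{dist}(o_k,F_k)=O(s)$, we have

$$c(1+r_k)^{-2}\le e^{r_k^2/2}G_k\le L(1+r_k)^{-1}.\tag{7}$$

For the lower bound, $F_k$ contains a sector of fixed angle and radius $(1+r_k)^{-1}$ at its point nearest to $o_k$. For the upper bound, $G_k\le\bar\Phi(r_k)$ when $r_k>0$, by convexity.

Call event $k$ *visible* if $a_{j|k}\to-\infty$ for both $j\ne k$. By (3), this is equivalent to $G_k\to1$.

*Step 1: the models have the same visible events, and $u_k=\tilde u_k$ for these events.*

If $k$ is visible in both models, then $\phi(u_k)/\sigma_k\sim\phi(\tilde u_k)/\tilde\sigma_k$, and (F1) gives $u_k=\tilde u_k$. If $s_1=o(s)$, event 1 is visible in both. By symmetry, it remains to consider an event $k$ with $s_k=s$ that is visible in the second model. Put $Q=\tilde u_k^2-u_k^2-r_k^2$. From $h_k\sim\phi(\tilde u_k)/\tilde\sigma_k$ and (7),

$$2\log(1+r_k)-L\le Q\le L\log|s|.\tag{8}$$

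Let $p$ be the point of $F_k$ nearest to the origin, so that $Q=\tilde u_k^2-|p|^2$. Pass to a sequence along which the set $J$ of constraints active at $p$ is constant. The Karush–Kuhn–Tucker conditions give $p=\sum_{j\in J}\kappa_jn_j$ with $\kappa_j\ge0$ for $j\ne k$. Here $\kappa=\Omega_J^{-1}u_J$ and $|p|^2=u_J^\top\Omega_J^{-1}u_J$. Along the sequence, $Q$ is therefore a polynomial of degree at most two in $(s_1,s)$.

Suppose that $s_1=o(s)$ and $1\in J$. Then $\kappa_1=c_0+c_1s_1+c_2s$ with $c_1>0$, and $\kappa_1\ge0$ forces $c_2\ne0$. The coefficient of $s_1s$ in $Q$ is $-2c_2/\sigma_1$, so $|Q|\ge c|s_1s|$. This contradicts (8).

Thus $Q$ is a polynomial in $s$ alone. By (8), $Q$ is constant and $r_k$ is bounded along the sequence. Now (F1) gives $u_k=\tilde u_k$. Hence $G_k\sim\tilde G_k\to1$, and $k$ is visible in the first model.

*Step 2: the models have a nearest edge in common.*

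Use a star for limits after division by $|s|$. The limit cone $\mathcal K^*$ has thresholds $u_1^*\le0$ and $u_2^*,u_3^*<0$. Let $d_{jk}=\operatorname{dist}(0,E^*_{jk})^2$, and let $\delta_k$ be the distance from $o_k$ to the union of the two edges of $F_k$. Then

$$(u_k^2+\delta_k^2)/s^2\to\min_{j\ne k}d_{jk}.$$

If $k$ is visible, then $\delta_k=-\max_ja_{j|k}$ eventually, and we put $R_k=\phi(u_k)/\sigma_k-h_k$. Otherwise some $a_{j|k}$ is bounded below, so $\delta_k=r_k+O(1)$, and we put $R_k=h_k$. By (3) in the first case and (7) in the second,

$$-2s^{-2}\log R_k\to\min_{j\ne k}d_{jk}.$$

By Step 1 and (4), $R_k-\tilde R_k$ is negligible, so these three limits are common to both models.

The models therefore have the same $d=\min d_{jk}$, and the same set of events that belong to a pair attaining $d$. If this set has two elements, they form a minimizing pair in both models. If it has three, then at least two of the three pairs are minimizing in each model. In either case some pair $\{j,k\}$ satisfies $d_{jk}=\tilde d_{jk}=d$. Let $l$ be the third event.

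*Step 3: the models agree on $\{j,k\}$.*

We first make some observations that hold in each model. Let $m$ be the point of $E^*_{jk}$ nearest to the origin, and let $q\ne0$ be the apex of $\mathcal K^*$. Since $0\in\mathcal K^*$, the vector $-q$ is a nonnegative combination of the edge directions. One of these directions thus has negative inner product with $q$, so $d<|q|^2$. Hence $m\ne q$. It follows that $m$ satisfies constraint $l$ strictly and is the point nearest to the origin on the whole line through $E^*_{jk}$. This gives

$$d=(u_k^*)^2+(a^*_{j|k})^2=(u_j^*)^2+(a^*_{k|j})^2.\tag{9}$$

From the definition of the thresholds, we also have

$$a^*_{j|k}+a^*_{k|j}=(u_j^*+u_k^*)\Bigl(\frac{1-\rho_{jk}}{1+\rho_{jk}}\Bigr)^{1/2}<0.\tag{10}$$

If $a^*_{j|k}\le0$, then $a^*_{l|k}<0$. Otherwise the segment from $m$ to $o_k^*$ would meet $E^*_{kl}$ at a point closer to the origin than $m$. So $k$ is visible if and only if $a_{j|k}\to-\infty$, and the same holds with $j$ and $k$ exchanged.

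By (10), one of the two events, say $k$, is visible. Step 1 gives $u_k=\tilde u_k$, and (9) then shows that $a^*_{j|k}\le0$ is common to both models. If $j$ is also visible, the same applies to $u_j$ and $a^*_{k|j}$, and (10) gives $\rho_{jk}=\tilde\rho_{jk}$.

Suppose finally that $j$ is not visible. Then $s_j=s$, and in each model $a_{k|j}$ is bounded below, so that $a^*_{j|k}<0$ by (10). With $\zeta,\zeta'$ independent standard normal and $\omega$ the correlation of $N_k$ and $N_l$ given $N_j$,

$$G_j=P\bigl(\zeta>a_{k|j},\ \omega\zeta+(1-\omega^2)^{1/2}\zeta'>a_{l|j}\bigr).$$

That $m$ satisfies constraint $l$ strictly means $\omega a^*_{k|j}>a^*_{l|j}$. Given $\zeta>a_{k|j}$, the excess $\zeta-a_{k|j}$ is bounded in probability. Hence $G_j\sim\bar\Phi(a_{k|j})$. With $\mu=\phi/\bar\Phi$, the identity $\phi(u_j)\phi(a_{k|j})=\phi(u_k)\phi(a_{j|k})$ turns $h_j\sim\tilde h_j$ into

$$\frac{\phi(a_{j|k})}{\sigma_j\,\mu(a_{k|j})}\sim\frac{\phi(\tilde a_{j|k})}{\tilde\sigma_j\,\mu(\tilde a_{k|j})}.\tag{11}$$

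In each model, $\mu(a_{k|j})$ is bounded away from zero and $\mu(a_{k|j})/|s|\to a^*_{k|j}$. Taking logarithms in (11) gives $a_{j|k}^2-\tilde a_{j|k}^2=O(\log|s|)$, so $a_{j|k}=\tilde a_{j|k}$ by (F1). Then (11) shows that $\sigma_ja^*_{k|j}$ is common to both models.

Since $u_j^*=-1/\sigma_j$, (9) reads $d\sigma_j^2=1+(\sigma_ja^*_{k|j})^2$. Thus $\sigma_j$, $u_j^*$ and $a^*_{k|j}$ are common, and (10) gives $\rho_{jk}=\tilde\rho_{jk}$. Together with $a_{j|k}=\tilde a_{j|k}$, this yields $u_j=\tilde u_j$. ∎

## Appendix B Proofs of the theorems

### B.1 Proof of Theorem 1

Lemma 1 gives $\theta_k=\tilde\theta_k$ for all $k$. Now assume (T), and fix a value of $(W,Z)$ as in Appendix A.

If $K\le2$ or $\theta_2>\theta_3$, there is a gap at every $k\ge2$. By Lemma 2, the models agree on an event that we may label 1. Apply Lemma 4 for $k=2,\dots,K$.

If $\theta_2=\theta_3$, there is a gap at every $k\ge3$. By Lemma 5, the models agree on two of the first three events. Apply Lemma 4 for $k=3,\dots,K$.

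In both cases $\Omega=\tilde\Omega$, $\sigma_k=\tilde\sigma_k$ and $\tau_k=\tilde\tau_k$. As this holds for almost every value of $(W,Z)$,

$$X^\top(\beta_k-\tilde\beta_k)+Z(\alpha_k-\tilde\alpha_k)+V(\lambda_k-\tilde\lambda_k)=0\quad\text{almost surely.}$$

Taking the variance and using (A4) shows that the slopes coincide, and hence so do the intercepts. Thus $\eta=\tilde\eta$. ∎

### B.2 Proof of Theorem 2

Both correlation matrices are positive definite. Let $\Psi_\rho$ be the survival function of a standard normal pair with correlation $\rho$. Then

$$\Psi(u;\Omega)=\Psi_\rho(u_1,u_2)\,\Psi_\rho(u_3,u_4)\prod_{j>4}\bar\Phi(u_j),$$

$$\Psi(u;\tilde\Omega)=\Psi_\rho(u_1,u_4)\,\Psi_\rho(u_3,u_2)\prod_{j>4}\bar\Phi(u_j).$$

For every $y$ and every value of $(W,Z)$, we have $u_1=u_3$ and $u_2=u_4$. At such a point, the two functions have the same value and, by the product rule, the same gradient. By (2), the models have the same $S$ and the same $h_1,\dots,h_K$. They therefore have the same sub-density for each event, and the same sub-distribution $S(y)\,P(C\in dy)$ for the censored observations. ∎
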